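\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ind}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Zt}{\tilde Z}
\newcommand{\Wt}{\tilde W}

\title{Completeness-Preserving Proxy Learning:\\
A Short Proof without Perturbation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
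Proximal causal inference needs proxies that are complete for an unmeasured
confounder. Hong, Gao and Liu learn such proxies by contrasting two modalities.
Their nonlinear identification theorem says that the contrastive loss recovers
the canonical functions of the two modalities, that canonical correlation
analysis on growing dictionaries converges to these functions, and that the
functions inherit the completeness of the raw records. We derive all seven parts
of this theorem from two short lemmas, both proved in full. The first bounds the
error of a learned subspace by its excess loss, using Bessel's inequality. It
replaces the appeals to Schmidt's approximation theorem, Weyl's inequality and
the Davis--Kahan theorem. The second applies completeness to a bounded residual
and gives sufficiency and inheritance together. The proof needs neither the
Hilbert--Schmidt condition nor positivity, and it weakens $L^2$-completeness to
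bounded completeness.
\end{abstract}

\section{Introduction}\label{sec:intro}

A treatment effect can be identified in the presence of a hidden confounder if
two suitable proxies of the confounder are observed \citep{miao2018}. One
requirement on the proxies is \emph{completeness}: no nonzero function of the
confounder may average to zero given a proxy. Records such as clinical notes and
waveforms have to be compressed before they can serve as proxies, and compression
can destroy this property.

Contrastive Proxy Forests \citep[CPF;][]{hong2026} compress two modalities to
their leading canonical variates. The main theorem behind the method is Theorem~4
of that paper, ``Identification without linearity'', stated in seven parts in its
appendix. It determines what the contrastive objective learns, and it supplies
the completeness guarantee outside a linear model. Its proof handles
minimization, approximation, sufficiency and completeness by four different
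arguments (Table~\ref{tab:compare}).

Two arguments are enough. First, canonical correlation analysis (CCA) on a
dictionary minimizes \emph{the same loss} as the nonlinear problem, over fewer
heads. Growing dictionaries therefore give a minimizing sequence, and the
inequality that identifies the minimizers also makes this sequence converge.
There is no need to show that one operator is close to another. Second, the part
of a bounded statistic that the canonical functions fail to predict has mean zero
given the other modality. By completeness it has mean zero given the confounder,
and then also given the confounder and the treatment. The resulting proof has
three features.
\begin{itemize}
\item \textbf{One inequality for learning.} Lemma~\ref{lem:excess} gives the
minimum loss, the set of minimizers, and the limits of the dictionary
correlations and subspaces. It also gives the closed-form solution of CPF
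(Corollary~\ref{cor:ridge}).
\item \textbf{One identity for completeness.} Sufficiency and inheritance are two
substitutions into Lemma~\ref{lem:residual}. No limit is taken and no posterior
is computed.
\item \textbf{Weaker assumptions.} Compactness replaces the Hilbert--Schmidt
condition, bounded completeness replaces $L^2$-completeness, and positivity is
not used.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{What the two proofs use in the four substantial parts of the theorem.}
\label{tab:compare}
\begin{tabular}{@{}lp{0.47\textwidth}p{0.23\textwidth}@{}}
\toprule
Part & \citet{hong2026} & This paper\\
\midrule
(c) Minimizers & Schmidt's approximation theorem, with its uniqueness statement
  & Lemma~\ref{lem:excess}\\[2pt]
(d) Dictionary limit & Their Theorem~5(a), which rests on
  Eckart--Young--Mirsky; norm convergence of compressed operators; Weyl's
  inequality; the Davis--Kahan theorem
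  & Lemma~\ref{lem:excess} and a dimension count\\[2pt]
(e) Sufficiency & Closures of operator ranges; almost surely convergent
  subsequences & Lemma~\ref{lem:residual}\\[2pt]
(f) Completeness & Part (e) for probability kernels; Bayes' rule; positivity
  & Lemma~\ref{lem:residual}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

\textbf{Proxy learning.} The theorem is due to \citet{hong2026}, and theirs is
the only earlier proof of the whole statement that we know. For the routine
steps, namely parts (a) and (b), the last sentence of (d) and the rank count in
(g), we follow their reasoning. The simplification is in parts (c)--(f).

\textbf{Contrastive learning and CCA.} Nonlinear canonical analysis is classical
\citep{lancaster1958}. \citet{haochen2021} identified the spectral contrastive
loss with a low-rank approximation error, and \citet{zhai2023} and
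\citet{varici2025} treat versions with two heads in the same way. The computation
in Lemma~\ref{lem:excess} is that of \citet{schmidt1907}, recounted by
\citet{stewart1993}; see also the maximum principle of \citet{fan1949}. Keeping
its remainder as a bound on the distance between subspaces is the curvature idea
behind the variational $\sin\Theta$ theorem of \citet{vu2013}. Minimizing over
growing subspaces is the Rayleigh--Ritz method, and our monotonicity step is the
usual Courant--Fischer dimension count.

\textbf{Sufficient summaries.} On finite alphabets, \citet{xu2024} show that the
canonical functions of one view are minimal sufficient for the other view and are
unchanged by view-specific noise. \citet{oko2025} study approximate sufficiency
of contrastive encoders. In linear hidden-state models, the directions discarded
by CCA are uncorrelated with the target \citep{foster2008,lu2012}, and
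Lemma~\ref{lem:residual} is a nonlinear counterpart of this fact. Applying
completeness to a conditional mean is the device of \citet{basu1955} and
\citet{bahadur1957}, developed for conditional independence by
\citet{florens1990}. We claim none of these devices as new. Our contribution is
to reduce the theorem to two of them.

\section{Problem setup}\label{sec:setup}

A unit has covariates $X$, a binary treatment $A$, a latent variable $L$ and two
modalities $M_z$ and $M_w$, all with values in standard Borel spaces. As in
\citet{hong2026}, we fix $X=x$ and let $P$ and $\E$ denote the conditional law
and expectation, except where $X$ is displayed. Statements hold for almost every
$x$. Of their proximal condition we need only
\begin{equation}\tag{P}
M_w\Ind(A,M_z)\mid L .
\end{equation}

\textbf{Canonical functions.} Let $H_z$, $H_w$ and $H_L$ be the subspaces of
$L^2(P)$ formed by the mean-zero functions of $M_z$, $M_w$ and $L$. Define
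$\T:H_w\to H_z$ by $\T g=\E[g\mid M_z]$. Then $\ip{f}{\T g}=\E[fg]$ and
$\T^*f=\E[f\mid M_w]$. When $\T$ is compact, the canonical correlations
$\sigma_j$ and functions $f_j,g_j$ are defined by its singular value
decomposition
\begin{equation}\label{eq:svd}
\T g=\sum_{j\le r}\sigma_j\ip{g}{g_j}f_j,\qquad
\sigma_1\ge\sigma_2\ge\dots>0,\qquad r\le\infty,
\end{equation}
where $(f_j)$ and $(g_j)$ are orthonormal. For $j>r$ put $\sigma_j=0$ and
$f_j=g_j=0$. Write $\mathcal F_d=\spn(f_1,\dots,f_d)$,
$\mathcal G_d=\spn(g_1,\dots,g_d)$, $\Zt_r=(f_j(M_z))_{j\le r}$ and
$\Wt_r=(g_j(M_w))_{j\le r}$. The gap metric $\dist$ between two subspaces is the
operator norm of the difference of their orthogonal projections.

\textbf{The contrastive loss.} Heads $u\in H_z^d$ and $v\in H_w^d$ define the
critic $s(m,m')=u(m)^\top v(m')$. Let $M_w'$ be a copy of $M_w$ that is
independent of $M_z$. The loss is
$\Loss=-2\E[s(M_z,M_w)]+\E[s(M_z,M_w')^2]$, that is,
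\begin{equation}\label{eq:loss}
\Loss(u,v)=-2\sum_{j\le d}\ip{u_j}{\T v_j}
+\sum_{i,j\le d}\ip{u_i}{u_j}\ip{v_i}{v_j}.
\end{equation}
The \emph{canonical heads} are $u^*=(\sigma_j^{1/2}f_j)_{j\le d}$ and
$v^*=(\sigma_j^{1/2}g_j)_{j\le d}$.

\textbf{Dictionaries.} A dictionary is a pair of finite feature vectors
$D=(D_z(M_z),D_w(M_w))$. Its centered coordinates span subspaces
$\mathcal D^z\subseteq H_z$ and $\mathcal D^w\subseteq H_w$. Linear CCA given $x$
is the singular value decomposition of $\Pi\T|_{\mathcal D^w}$, where $\Pi$
projects onto $\mathcal D^z$, because in orthonormal bases this operator is the
whitened cross-covariance matrix. CPF instead applies CCA to the residuals of $D$
on $(1,X)$, pooled over $X$. Two assumptions connect these procedures: (A1)
$\E[D\mid X]$ is affine in $X$, and (A2) $\Cov(D\mid X)$ is constant. Here (A2)
concerns the whole matrix. The appendix of \citet{hong2026} lists only its
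diagonal blocks, but their proof of part (d) uses the whole matrix, and the claim
is false otherwise (Example~\ref{ex:cross}).

\textbf{Completeness.} A proxy $V$ is \emph{complete for $L$} if, whenever
$P(A=a)>0$ and $\E|\phi(L)|<\infty$, the equation $\E[\phi(L)\mid V,A=a]=0$
forces $\phi(L)=0$ almost surely given $A=a$. Condition (Cz) says that every
bounded $\phi$ with $\E[\phi(L)\mid M_z]=0$ satisfies $\phi(L)=0$ almost surely.
Condition (Cw) says the same of $M_w$. \citet{hong2026} impose these two
conditions for all square-integrable $\phi$, which implies ours.

\section{Method: Excess loss and bounded residuals}\label{sec:method}

\textbf{Excess loss.} Formulas \eqref{eq:svd} and \eqref{eq:loss} make sense for
any compact operator between real Hilbert spaces. We state the first lemma in
that generality, so that it applies both to $\T$ and to a dictionary.

\begin{lemma}[Excess loss controls the subspaces]\label{lem:excess}
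Let $\Delta(u,v)=\Loss(u,v)+\sum_{j\le d}\sigma_j^2$.
\begin{enumerate}
\item[(i)] For all heads,
\[
\Delta(u,v)\ \ge\ \tfrac12(\sigma_d^2-\sigma_{d+1}^2)\,
\max\{\dist(\spn u,\mathcal F_d),\ \dist(\spn v,\mathcal G_d)\}^2\ \ge\ 0 .
\]
\item[(ii)] $\Delta(N^\top u^*,N^{-1}v^*)=0$ for every $N\in GL(d)$. If
$\sigma_d>\sigma_{d+1}$, then $\Delta$ has no other zeros.
\end{enumerate}
\end{lemma}

\textbf{Bounded residuals.} The second lemma concerns any summary $W$ that
retains the canonical functions. Its proof examines $k-\E[k\mid W]$ for a bounded
function $k$ of $M_w$. This residual is bounded, so it can be tested directly
against the merely integrable functions in the definition of completeness.

\begin{lemma}[The canonical functions lose nothing]\label{lem:residual}
Assume $M_z\Ind M_w\mid L$, condition (Cz), and that $\T$ is compact. Let $W$ be
a measurable function of $M_w$ such that every $g_j$ is $\sigma(W)$-measurable,
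and let $B$ be any variable with $M_w\Ind B\mid L$. Then
\[
\E[\xi\mid M_w]=\E[\xi\mid W]\qquad
\text{for every integrable function $\xi$ of $(L,B)$.}
\]
The same holds with the two modalities exchanged.
\end{lemma}

\section{Theory}\label{sec:theory}

The following is Theorem~4 of \citet{hong2026} in its full appendix form, with
the same lettering and with the weaker assumptions noted in
Section~\ref{sec:intro}. All proofs are in Appendix~\ref{app:proofs}, and further
results are in Appendix~\ref{app:further}.

\begin{theorem}[Identification without linearity]\label{thm:main}
Assume (P) and that $\T$ is compact. Compactness is not needed for
\eqref{eq:factor} and is automatic in (g).
\begin{enumerate}
\item[(a)] \emph{Factorization.} For every square-integrable function $g$ of
$M_w$,
\begin{equation}\label{eq:factor}
\E[g\mid M_z]=\E\big[\E[g\mid L]\mid M_z\big].
\end{equation}
For $j\le r$, the functions $\phi_j=\E[g_j\mid L]/\sigma_j$ and
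$\psi_j=\E[f_j\mid L]/\sigma_j$ lie in $H_L$ and satisfy
$f_j=\E[\phi_j\mid M_z]$ and $g_j=\E[\psi_j\mid M_w]$.

\item[(b)] \emph{Style invariance.} Let $M_z=h(M^{\rm c},S)$, where $h$ is an
injective Borel map and the style $S$ is independent of $(M^{\rm c},M_w)$. Then
$(M_z,M_w)$ and $(M^{\rm c},M_w)$ have the same $\sigma_j$ and $g_j$, and their
left canonical functions satisfy $f_j(h(m,s))=f_j^{\rm c}(m)$ for every $s$. The
outcome side is symmetric.

\item[(c)] \emph{Contrastive learning.} The loss has minimum
$-\sum_{j\le d}\sigma_j^2$, attained at $(u^*,v^*)$. If $\sigma_d>\sigma_{d+1}$,
its minimizers are exactly the pairs $(N^\top u^*,N^{-1}v^*)$ with $N\in GL(d)$.
If $\T$ is Hilbert--Schmidt, then also
$\Loss(u,v)=\|\T-\sum_ju_j\otimes v_j\|_{\rm HS}^2-\|\T\|_{\rm HS}^2$, where
$(f\otimes g)k=\ip{g}{k}f$.

\item[(d)] \emph{Dictionary limit.} Let $\mathcal D_n^z\subseteq H_z$ and
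$\mathcal D_n^w\subseteq H_w$ be increasing sequences of finite-dimensional
subspaces with dense unions, and let $\rho_{n,j}$ be their linear canonical
correlations. Then $\rho_{n,j}$ is nondecreasing in $n$ and tends to $\sigma_j$,
for every $j$. If $\sigma_d>\sigma_{d+1}$, the top-$d$ linear canonical subspaces
tend to $\mathcal F_d$ and $\mathcal G_d$ in the gap metric. If each dictionary
satisfies (A1)--(A2), the population CCA of CPF without ridge returns these
correlations and directions.

\item[(e)] \emph{Sufficiency.} Under (Cz),
$P(L\in\cdot\mid M_w)=P(L\in\cdot\mid\Wt_r)$ almost surely. Under (Cw),
$P(L\in\cdot\mid M_z)=P(L\in\cdot\mid\Zt_r)$ almost surely.

\item[(f)] \emph{Completeness.} Under (Cz), a proxy $\Wt=(\Wt_r,w(M_w))$ with $w$
measurable is complete for $L$ if and only if $M_w$ is. Under (Cw) and
$M_z\Ind A\mid L$, a proxy $\Zt=(\Zt_r,z(M_z))$ with $z$ measurable is complete
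for $L$ if and only if $M_z$ is.

\item[(g)] \emph{Finitely many states.} Let $L$ take the values $l_1,\dots,l_K$,
each with positive probability, and assume (Cz) and (Cw). Then $r=K-1$, and
$\Wt_r$ is an invertible affine function of $(P(L=l_k\mid M_w))_{k<K}$. The same
holds for $\Zt_r$ and $M_z$. Thus any $d\ge K-1$ is enough in (e) and (f).
\end{enumerate}
\end{theorem}

\subsection{Growing dictionaries give a minimizing sequence}
Part (c) is Lemma~\ref{lem:excess}. For (d), the canonical heads of the $n$-th
dictionary have excess loss $\sum_{j\le d}(\sigma_j^2-\rho_{n,j}^2)$. This tends
to zero because the loss is continuous and the dictionaries are dense. Varying
$d$ gives the limit of each correlation, and Lemma~\ref{lem:excess}(i) gives the
limit of the subspaces.

\subsection{Sufficiency and completeness are the same identity}
Part (e) is Lemma~\ref{lem:residual} with $\xi$ an indicator function of $L$, and
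part (f) is the same lemma with $\xi=\phi(L)1\{A=a\}$. The treatment enters
through the integrand instead of the conditioning event. We therefore never
divide by a propensity score, which is why positivity is not needed.

\section{Discussion}\label{sec:discussion}

Apart from basic properties of conditional expectation and orthogonal projection,
the proof takes two facts from outside. One is the singular value decomposition
\eqref{eq:svd}, which defines the objects in the statement. The other is the
measurability of the inverse of $h$, which serves only to unpack the hypothesis
of (b). The original proof uses both as well. Lemma~\ref{lem:excess}(i) does not
ask how the heads were obtained, so under a spectral gap any sequence of heads
with vanishing population excess loss recovers the canonical subspaces.

\textbf{Limitations.} Theorem~\ref{thm:main} is a population statement at a fixed
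$x$, as in the source, and (e) and (f) use all $r$ canonical functions, which may
be infinitely many. We do not revisit the separate results of \citet{hong2026} on
exclusion, on the linear factor model or on finite pools.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Lemma 1. Excess loss controls the subspaces}

\begin{proof}
(i) Let $e_1,\dots,e_m$, with $m\le d$, be an orthonormal basis of $\spn v$, and
let $Q$ project onto this span. Write $v=\Gamma e$ with a $d\times m$ matrix
$\Gamma$, and put $a=\Gamma^\top u$. Then \eqref{eq:loss} reads
$\Loss=\sum_i(\|a_i\|^2-2\ip{a_i}{\T e_i})$, so
\begin{equation}\label{eq:square}
\Loss(u,v)=\sum_{i\le m}\|a_i-\T e_i\|^2-\sum_{i\le m}\|\T e_i\|^2 .
\end{equation}
Put $\delta_j=\sigma_j^2-\sigma_{d+1}^2$. By \eqref{eq:svd} and Bessel's
inequality $\sum_j\ip{e_i}{g_j}^2\le1$,
\[
\|\T e_i\|^2=\sum_j\sigma_j^2\ip{e_i}{g_j}^2
\le\sigma_{d+1}^2+\sum_{j\le d}\delta_j\ip{e_i}{g_j}^2 .
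\]
Sum over $i$ and use \eqref{eq:square}. Since $m\le d$ and
$\sum_i\ip{e_i}{g_j}^2=\|Qg_j\|^2\le1$,
\[
\Delta(u,v)\ \ge\ \sum_{j\le d}\delta_j\big(1-\|Qg_j\|^2\big)
\ \ge\ \delta_d\Big(d-\sum_{j\le d}\|Qg_j\|^2\Big)\ \ge\ 0 .
\]
This settles the case $\delta_d=0$. Otherwise $g_1,\dots,g_d$ are orthonormal,
and the projection $Q_*$ onto $\mathcal G_d$ satisfies
\[
\|Q-Q_*\|^2\le\tr\big[(Q-Q_*)^2\big]=m+d-2\sum_{j\le d}\|Qg_j\|^2
\le2\Delta(u,v)/\delta_d .
\]
Replacing $\T$ by $\T^*$ and exchanging the heads gives the bound for $\spn u$.

(ii) The loss \eqref{eq:loss} equals $-\sum_{j\le d}\sigma_j^2$ at $(u^*,v^*)$
and is unchanged by $(u,v)\mapsto(N^\top u,N^{-1}v)$. Conversely, let
$\delta_d>0$ and $\Delta(u,v)=0$. By (i), $\spn v=\mathcal G_d$, so we may take
$e_j=g_j$, and $\Gamma$ is invertible. Now \eqref{eq:square} gives
$\sum_j\|a_j-\sigma_jf_j\|^2=0$. Hence $v=\Gamma(g_j)_{j\le d}$ and
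$u=\Gamma^{-\top}(\sigma_jf_j)_{j\le d}$, which is the stated form with
$N=\operatorname{diag}(\sigma_j^{1/2})\Gamma^{-1}$.
\end{proof}

\subsection{Lemma 2. The canonical functions lose nothing}

\begin{proof}
Let $k$ be a bounded function of $M_w$ and put $\varepsilon=k-\E[k\mid W]$. This
residual is bounded, lies in $H_w$, and is orthogonal to every $g_j$ because
$g_j$ is a function of $W$. By \eqref{eq:svd}, the tower property and
$M_z\Ind M_w\mid L$,
\[
0=\T\varepsilon=\E\big[\E[\varepsilon\mid L]\mid M_z\big].
\]
Condition (Cz) gives $\E[\varepsilon\mid L]=0$, and $M_w\Ind B\mid L$ then gives
$\E[\varepsilon\mid L,B]=0$. Hence $\E[\xi\varepsilon]=0$, so
\[
\E[\xi k]=\E\big[\xi\,\E[k\mid W]\big]
=\E\big[\E[\xi\mid W]\,\E[k\mid W]\big]=\E\big[\E[\xi\mid W]\,k\big].
\]
Since $k$ was arbitrary and $\E[\xi\mid W]$ is a function of $M_w$, this is the
defining property of $\E[\xi\mid M_w]$. The other side uses $\T^*$ and (Cw).
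\end{proof}

\subsection{Theorem 1. Identification without linearity}

\begin{proof}
(a) By (P), $\E[g\mid L,M_z]=\E[g\mid L]$. Conditioning on $M_z$ gives
\eqref{eq:factor}, and the same holds with the modalities exchanged. Apply these
two identities to $\sigma_jf_j=\T g_j$ and $\sigma_jg_j=\T^*f_j$. Conditional
expectation preserves means and square-integrability, so $\phi_j,\psi_j\in H_L$.

(b) An injective Borel map between standard Borel spaces has a Borel image and a
Borel inverse on that image \citep[Theorem~15.1 and Corollary~15.2]{kechris1995}.
Thus $\sigma(M_z)=\sigma(M^{\rm c},S)$, and there is a Borel map $c$ with
$c(h(m,s))=m$ for all $m,s$. Since $S$ is independent of $(M^{\rm c},M_w)$,
\[
\E[g\mid M_z]=\E[g\mid M^{\rm c},S]=\E[g\mid M^{\rm c}],\qquad g\in H_w .
\]
The two pairs therefore define the same map $H_w\to L^2(P)$. They have the same
decompositions \eqref{eq:svd}, with $f_j=f_j^{\rm c}\circ c$. On the outcome side
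use $\T^*$.

(c) The minimum and the minimizers are given by Lemma~\ref{lem:excess}. For the
last formula, which is not used below, expand the square. Since
$\ip{\T}{f\otimes g}_{\rm HS}=\ip{f}{\T g}$ and
$\ip{f\otimes g}{f'\otimes g'}_{\rm HS}=\ip{f}{f'}\ip{g}{g'}$, the result is
\eqref{eq:loss}.

(d) \emph{Convergence.} Let $\Pi_n$ project onto $\mathcal D_n^z$ and let
$\T_n=\Pi_n\T|_{\mathcal D_n^w}$. For heads in the $n$-th dictionary,
\eqref{eq:loss} has the same value for $\T_n$ as for $\T$. By
Lemma~\ref{lem:excess} for $\T_n$, the canonical heads $(u^n,v^n)$ of $\T_n$
minimize $\Loss$ among such heads, with value $-\sum_{j\le d}\rho_{n,j}^2$. By
density, the projections of $(u^*,v^*)$ onto the dictionaries converge to
$(u^*,v^*)$. They compete in this minimization and \eqref{eq:loss} is continuous,
so
\[
0\le\Delta(u^n,v^n)=\sum_{j\le d}\big(\sigma_j^2-\rho_{n,j}^2\big)
\longrightarrow0 .
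\]
This holds for every $d$, and subtracting consecutive sums gives
$\rho_{n,j}\to\sigma_j$. If $\sigma_d>\sigma_{d+1}$, Lemma~\ref{lem:excess}(i)
for $\T$ shows that the linear canonical subspaces $\spn u^n$ and $\spn v^n$
converge to $\mathcal F_d$ and $\mathcal G_d$.

\emph{Monotonicity.} We may assume $\rho_{n,j}>0$. The span of the first $j$
right singular vectors of $\T_n$ contains a unit vector $e$ orthogonal to the
first $j-1$ right singular vectors of $\T_{n+1}$. By \eqref{eq:svd} for these two
operators and the nesting of the dictionaries,
\[
\rho_{n,j}\le\|\Pi_n\T e\|\le\|\Pi_{n+1}\T e\|\le\rho_{n+1,j}.
\]

\emph{Pooling over $X$.} By (A1), the residual of $D$ on $(1,X)$ is
$D-\E[D\mid X]$. Its pooled covariance is the average of $\Cov(D\mid X)$, which
equals $\Cov(D\mid X=x)$ by (A2). The correlations and directions of CCA depend
only on this matrix.

(e) Apply Lemma~\ref{lem:residual} with $W=\Wt_r$, $B$ constant and
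$\xi=1\{L\in E\}$ for each Borel set $E$. It shows that a conditional law of $L$
given $\Wt_r$ is also one given $M_w$. The other side is symmetric.

(f) Let $P(A=a)>0$ and $\E|\phi(L)|<\infty$, and put $\xi=\phi(L)1\{A=a\}$. For
any proxy $V$, the equations $\E[\phi(L)\mid V,A=a]=0$ and $\E[\xi\mid V]=0$ are
equivalent, because each says that $\E[\xi k(V)]=0$ for all bounded $k$. By (P),
Lemma~\ref{lem:residual} applies with $W=\Wt$ and $B=A$, and gives
$\E[\xi\mid\Wt]=\E[\xi\mid M_w]$. So the same functions $\phi$ solve the equation
for $\Wt$ and for $M_w$, and one is complete exactly when the other is. On the
treatment side, the hypothesis $M_z\Ind A\mid L$ permits the same choice of $B$.

(g) Every function of $L$ is now bounded, and $\dim H_L=K-1$. By
\eqref{eq:factor}, $\T$ is the composition of the conditional expectations
$H_w\to H_L\to H_z$. The first is onto, because its adjoint is injective by (Cw).
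The second is injective by (Cz). Hence $r=K-1$. With
$q=(P(L=l_k\mid M_w))_{k<K}$, part (a) gives
\[
g_j=\psi_j(l_K)+\sum_{k<K}\big(\psi_j(l_k)-\psi_j(l_K)\big)q_k .
\]
Thus $\Wt_r=b+Jq$ for a vector $b$ and a square matrix $J$, and $J$ is invertible
because $J\Cov(q)J^\top=\Cov(\Wt_r)=I$. The same argument with $\phi_j$ treats
$\Zt_r$.
\end{proof}

\section{Further theoretical results}\label{app:further}

Lemma~\ref{lem:excess} also gives the closed-form solution in Theorem~1 of
\citet{hong2026}. In this appendix, expectations average over $X$. Let $R_z,R_w$
be the residuals of $D_z,D_w$ on $(1,X)$, with covariances
$\Sigma_{zz},\Sigma_{ww}$ and cross-covariance $C$. Take $\lambda\ge0$ such that
$V_z=\Sigma_{zz}+\lambda I$ and $V_w=\Sigma_{ww}+\lambda I$ are invertible. Let
$\Loss_\lambda(\Theta_z,\Theta_w)$ be the contrastive loss of the linear heads
$\Theta_z^\top R_z$ and $\Theta_w^\top R_w$ when each residual receives
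independent centered noise of covariance $\lambda I$ and negatives are drawn at
the same $X$.

\begin{corollary}[Ridge CCA is the exact solution]\label{cor:ridge}
Assume (A1) and that $\Cov(D_z\mid X)$ and $\Cov(D_w\mid X)$ are constant. Put
$K_\lambda=V_z^{-1/2}CV_w^{-1/2}$, $\tilde\Theta_z=V_z^{1/2}\Theta_z$ and
$\tilde\Theta_w=V_w^{1/2}\Theta_w$. Then
\[
\Loss_\lambda=\|K_\lambda-\tilde\Theta_z\tilde\Theta_w^\top\|_F^2
-\|K_\lambda\|_F^2 .
\]
Its minimum and minimizers are those of Theorem~\ref{thm:main}(c) for the matrix
$K_\lambda$, with the columns of $\tilde\Theta_z$ and $\tilde\Theta_w$ as heads.
The same holds for sample moments, without the two distributional assumptions, if
a positive pair is one uniformly drawn row of residuals and a negative pair comes
from two independent such rows.
\end{corollary}

\begin{proof}
The noise does not affect the positive term. Given $X$, the two members of a
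negative pair are independent with second moments $V_z$ and $V_w$. In the sample
version this holds unconditionally, by construction. In both cases
\[
\Loss_\lambda=-2\tr(\Theta_z^\top C\Theta_w)
+\tr(\Theta_z^\top V_z\Theta_z\,\Theta_w^\top V_w\Theta_w).
\]
This is the expansion of the Frobenius form. It is also \eqref{eq:loss} for
$K_\lambda$ and the stated heads, so Lemma~\ref{lem:excess} applies.
\end{proof}

\begin{example}[The last sentence of (d) needs the whole covariance]
\label{ex:cross}
Let $X,L,N_z,N_w$ be independent signs, with $X$ and $L$ uniform and
$\E N_z=\E N_w=1/2$. Let the treatment, outcomes and censoring be independent of
them. Put $M_z=LN_z$ and $M_w=XLN_w$, so that the proximal condition holds. Given
$X$, each modality is a uniform sign. The dictionaries $D_z=M_z$ and $D_w=M_w$
therefore span $H_z$ and $H_w$, and they have conditional mean $0$ and
conditional variance $1$. However, $\Cov(D_z,D_w\mid X)=X/4$. So $\sigma_1=1/4$
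at both values of $X$, while the pooled canonical correlation is $0$.
\end{example}

\end{document}
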